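\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}

\title{The Optimal Convergence Rate of the Meta Loss\\ in Dynamic Data Valuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural dynamic data valuation (NDDV) trains a control with step size $\alpha$ while tuning a weighting function on a meta loss. Liang, Gao and Zhang state an $O(K^{-1/2})$ bound for the expected squared meta gradient at the best of $K$ iterates. For bounded terminal costs and smooth weights, we give a meta update that achieves $O(\alpha^2(\alpha+1/K))$ at every iterate with $4K$ single-sample forward--backward passes, and we prove a matching lower bound for every $\alpha\le1$ and $K$. The factor $\alpha^2$ is only a matter of scaling. With it removed, the rate for $\alpha=O(1/K)$ is $1/K$, which is faster than the optimal rate $K^{-2/3}$ of general variance-reduced nonconvex optimization. No convexity is assumed, and the constant is independent of the dataset size and of all dimensions. With unbounded costs and only two bounded derivatives of the weights, the bound holds up to a logarithm and a factor equal to the dataset size. The proof rests on an error estimate, uniform in the meta-parameter, which uses the fact that the weighting function has a scalar input. We also prove a finite-time training bound for the original iteration, and show that the training gradient and the normalized meta gradient cannot in general vanish together.
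\end{abstract}

\noindent\textbf{Keywords:} Data valuation, Sample reweighting, Error estimation, Variance reduction, Lower bounds.

\section{Introduction}

Data valuation assigns to each training point a score for its effect on a learning task. The standard score is the Shapley value~\cite{shapley,ghorbani}. For a utility $U$ on subsets of $N$ points, it is
\[
\phi_{\mathrm{Shap}}(i)=\sum_{S\subseteq\{1,\dots,N\}\setminus\{i\}}\frac{|S|!\,(N-1-|S|)!}{N!}\,\bigl[U(S\cup\{i\})-U(S)\bigr].
\]
Each term refers to models trained on different subsets, which has motivated methods that obtain all values from one run~\cite{wang,nddv}. In neural dynamic data valuation (NDDV)~\cite{nddv}, each point is a stochastic state driven by a control $\psi$, and its terminal cost carries a learned weight $\cV(\cdot;\theta)$. The parameter $\theta$ is tuned so that the control $\hat\psi(\theta)$ reached by one training step of size $\alpha$ has a small meta loss $\ell$.

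Liang, Gao and Zhang~\cite{source} state two convergence theorems for this scheme. The first asserts that the training gradient tends to zero, and the second that
\begin{equation}\label{eq:old}
\min_{k\le K}\E\bigl\|\nabla_\theta\,\ell(\hat\psi^k(\theta^k))\bigr\|^2=O(K^{-1/2}).
\end{equation}
The same rate was stated earlier for Meta-Weight-Net~\cite{mwnet}, with $\alpha$ of order $1/K$, and for its class-aware extension~\cite{cmwnet}. Two points need care. The last display in the proof of \eqref{eq:old} in~\cite{source} contains a term that grows like $\sqrt K$. Also, the gradient in \eqref{eq:old} has a factor $\alpha$, so a small step makes it small whatever $\theta$ is. We therefore study the \emph{normalized meta gradient} $m=\alpha^{-1}\nabla_\theta\,\ell(\hat\psi(\theta))$.

General stochastic optimization provides the benchmarks for $\E\|m\|^2$. On a fixed smooth objective, $K$ stochastic gradients give an expected squared gradient of order $K^{-1/2}$ by gradient descent~\cite{ghadimi} and $K^{-2/3}$ by variance reduction~\cite{spider,storm}. Both exponents are optimal in their oracle models~\cite{arjevani}. In bilevel optimization, the rate $1/K$ is known for exact derivatives and a strongly convex inner problem (see~\cite{zhou}), whereas the recently determined optimal rates for stochastic first-order oracles are slower than $K^{-1/2}$~\cite{gu,pan}.

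Our aim is to show that NDDV admits the rate $1/K$ despite the noise, the lack of convexity and the motion of the control. The reason is that $\theta$ interacts with a sample through a single number, its terminal cost. We maintain a multiresolution histogram of sample gradients indexed by that number. It approximates $m$ for all $\theta$ at once, so changing $\theta$ requires no new samples. The results are as follows.

\begin{itemize}
\item \textbf{Uniform error estimate.} The histogram tracks the function $\theta\mapsto m(\psi^k,\theta)$ in the supremum norm (Lemma~\ref{lem:main}).
\item \textbf{Faster convergence at every iterate.} For bounded terminal costs and smooth weights, $\E\|m(\psi^k,\theta^k)\|^2\le C(\alpha+1/K)$ for all $1\le k\le K$, with total work nearly linear in $K$. Under sample-wise forms of the hypotheses of~\cite{source} alone, the bound loses a factor $O(N\log K)$ (Theorem~\ref{thm:meta}).
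\item \textbf{Optimality.} No meta update using $O(K)$ passes improves on $\alpha+1/K$, even on average over the iterates (Theorem~\ref{thm:lower}).
\item \textbf{Training dynamics.} With suitable steps, the original iteration has training rate $K^{-1/2}$, and the left side of \eqref{eq:old} is $O(1/K)$ (Theorem~\ref{thm:train}). No method can give such a joint guarantee for the normalized gradient (Proposition~\ref{prop:joint}).
\end{itemize}

Several ingredients come from earlier work. The recursive estimator is that of STORM~\cite{storm}. Interpolation in a low-dimensional data variable was used to save gradient queries in~\cite{jadbabaie,lee}, and multilevel estimation of parametric integrals is due to Heinrich~\cite{heinrich}. The telescoping count of inner steps follows Hazan, Singh and Zhang~\cite{hazan}, and the delayed refresh of fine levels follows Ishikawa~\cite{ishikawa}. The new step is to interpolate in the value of the loss, with a separate forgetting rate at each resolution, and thereby to control the error uniformly in $\theta$ along an adaptive trajectory.

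\section{Problem Formulation and Preliminaries}

This section recalls the model of~\cite{source} and specifies the information available to a method.

\subsection{Controlled Dynamics}

The states $X_{i,t}\in\R^d$ start from the data and satisfy
\begin{equation}\label{eq:dyn}
X_{i,t+1}=X_{i,t}+\bigl[a(\mu_t-X_{i,t})+\psi_{i,t}\bigr]\Delta t+\sigma\Delta W_t,
\qquad \mu_t=\frac1N\sum_{i=1}^NX_{i,t},
\end{equation}
for $0\le t<T$. Here $a>0$, $\sigma\ge0$, and the $\Delta W_t$ are independent centered Gaussian vectors with covariance $\Delta t\,I$. We write $\psi_{i,t}=P_{i,t}\psi$, where $\psi\in\R^p$ and the fixed matrices $P_{i,t}$ have norm at most one. This covers both the individual controls of~\cite{source} and the shared controls of~\cite{nddv}.

\subsection{Cost Functional}

A \emph{sample} $\zeta$ consists of a uniform index $i$, a noise path, and a meta point with its own noise. Its costs are
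\[
r(\psi,\zeta)=\sum_{t<T}R_i(X_{i,t},\mu_t,\psi_{i,t}),\qquad
\Phi(\psi,\zeta)=\Phi_i(X_{i,T},\mu_T,\psi_{i,T}),
\]
and a meta cost $\ell(\psi,\zeta)$, whose mean is $\ell(\psi)$. Gradients of these functions are taken in $\psi$. For $\theta\in\R^{p'}$, the training loss is
\begin{equation}\label{eq:loss}
\cL(\psi,\theta)=\E_\zeta\Bigl[r(\psi,\zeta)+\int_0^{\Phi(\psi,\zeta)}w(s;\theta)\,ds\Bigr].
\end{equation}
The \emph{effective weight} $w$ accommodates the two conventions in~\cite{source}. The choice $w=\partial_s(s\cV(s;\theta))$ gives the objective $\E[r+\cV(\Phi;\theta)\Phi]$. The choice $w=\cV$ corresponds to holding the weight fixed during differentiation, as in Algorithm~1 of~\cite{source} and in~\cite{mwnet}.

\subsection{Hamiltonian and Adjoint Variables}

Fix a sample with index $i$, and regard $\mu$ as a function of $\mathbf X=(X_1,\dots,X_N)$. The Hamiltonian and the pathwise adjoint are
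\begin{gather*}
\mathcal H_t(\mathbf X,\mathbf Y,\psi)=\Delta t\sum_{l=1}^N\bigl[a(\mu-X_l)+\psi_{l,t}\bigr]\cdot Y_l-R_i(X_i,\mu,\psi_{i,t}),\\
\mathbf Y_T=-w(\Phi;\theta)\nabla_{\mathbf X}\Phi_i,\qquad
\mathbf Y_t=\mathbf Y_{t+1}+\nabla_{\mathbf X}\mathcal H_t(\mathbf X_t,\mathbf Y_{t+1},\psi).
\end{gather*}
This recursion is the chain rule for
\[
g(\psi,\theta,\zeta)=\nabla r(\psi,\zeta)+w(\Phi(\psi,\zeta);\theta)\nabla\Phi(\psi,\zeta),
\qquad \E_\zeta\, g=\nabla_\psi\cL.
\]
By linearity it yields $\nabla r$ and $\nabla\Phi$ separately. A \emph{pass} at $(\psi,\zeta)$ returns the values and gradients of $r$, $\Phi$ and $\ell$ there. The function $w$ is known to the method. Throughout, the control is updated with a fresh sample $\tilde\zeta^k$ by
\begin{equation}\label{eq:control}
\psi^{k+1}=\psi^k-\alpha\, g(\psi^k,\theta^{k+1},\tilde\zeta^k),\qquad 0<\alpha\le1.
\end{equation}

\subsection{Dynamic Valuation and the Meta Loss}

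NDDV scores point $i$ by $U_i-\frac1{N-1}\sum_{l\ne i}U_l$, where $U_i=-X_{i,T}\cdot Y_{i,T}$. Each $U_i$ is thus proportional to a learned weight. The weights are fitted through the look-ahead control $\hat\psi(\theta)=\psi-\alpha\nabla_\psi\cL(\psi,\theta)$, the full-gradient form of the one in~\cite{nddv,mwnet}. We write $\hat\psi^k$ when $\psi=\psi^k$. The chain rule gives
\begin{equation}\label{eq:m}
m(\psi,\theta):=\frac1\alpha\nabla_\theta\,\ell(\hat\psi(\theta))
=-\E_\zeta\Bigl[\nabla_\theta w(\Phi(\psi,\zeta);\theta)\,\bigl\langle\nabla\Phi(\psi,\zeta),\nabla\ell(\hat\psi(\theta))\bigr\rangle\Bigr].
\end{equation}

\subsection{Regularity Assumptions}

\begin{assumption}\label{as:cost}
The functions $R_i$, $\Phi_i$ and $\ell(\cdot,\zeta)$, and their gradients, are $L$-Lipschitz jointly in their arguments. Moreover, $\E|\ell(0,\zeta)|<\infty$.
\end{assumption}

\begin{assumption}\label{as:weight}
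The weight $w$ is $C^2$ in $(s,\theta)$, and $|w|,\|\nabla w\|,\|\nabla^2w\|\le B$.
\end{assumption}

These two assumptions are always in force. For $w=\cV$, they are sample-wise forms of the Lipschitz and smoothness hypotheses of~\cite{source}, where a bound on $\cV$ is implicit in Assumption~1. The next assumption is used only where stated.

\begin{assumption}\label{as:smooth}
The terminal costs take values in $[0,1]$, and $\partial_s^2\nabla_\theta w$ and $\partial_s^2\nabla^2_\theta w$ are continuous and bounded by $B$.
\end{assumption}

Set $N_0=1$ if the terminal costs take values in $[0,1]$, and $N_0=N$ otherwise. Unless stated otherwise, $C$ denotes a constant depending only on $L,B,a,\sigma,T,\Delta t$. In particular, it does not depend on $N,d,p,p',\alpha,K$ or the starting point.

\section{Error Estimate}

The error estimate of~\cite[Lemma~3]{source} bounds $|\cL(\psi)-\cL(\psi')|$ by a multiple of $\|\psi-\psi'\|^2$ for all pairs of controls. On a convex set only constant functions have this property, so we do not use it. We estimate instead the error of a surrogate for the meta gradient.

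\subsection{Auxiliary Lemma: Hierarchical Interpolation}

We use the classical Faber--Schauder system. Let $\cN_0=\mathbb Z$, and for $j\ge1$ let $\cN_j$ be the set of odd multiples of $2^{-j}$. For $z\in\cN_j$, put
\[
e_z(s)=(1-2^j|s-z|)_+,\qquad
c_z(f)=\begin{cases}f(z),&j=0,\\ f(z)-\frac12\bigl[f(z-2^{-j})+f(z+2^{-j})\bigr],&j\ge1.\end{cases}
\]
Then $\Pi_Jf=\sum_{j\le J}\sum_{z\in\cN_j}c_z(f)e_z$ is the piecewise linear interpolant of $f$ on $2^{-J}\mathbb Z$, and
\begin{equation}\label{eq:hats}
\sum_{z\in\cN_j}e_z(s)\le1,\qquad \sum_{z\in\cN_j}|e_z(s)-e_z(s')|\le2^{j+1}|s-s'|.
\end{equation}

\begin{lemma}\label{lem:interp}
Let $f$ be a $C^1$ map from $\R$ to a Euclidean space with $\|f\|,\|f'\|\le B$. Then $\|f-\Pi_Jf\|_\infty\le B2^{-J}$. With $\lambda_j=2^j$, for every integer $n$,
\begin{equation}\label{eq:coef}
\|c_z(f)\|\le\frac B{\lambda_j}\quad(z\in\cN_j),\qquad
\sum_{j\ge0}\lambda_j\sum_{z\in\cN_j\cap[n,n+1)}\|c_z(f)\|^2\le2B^2.
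\end{equation}
If $f$ is $C^2$ with $\|f\|,\|f''\|\le B$, then \eqref{eq:coef} holds with $\lambda_j=4^j$. In both cases the first inequality in \eqref{eq:coef} is valid for any norm.
\end{lemma}

\begin{proof}
The interpolation error and the bounds on single coefficients follow from Taylor's formula. Level $0$ contributes at most $B^2$ to the sum. For the nodes of levels $j\ge1$ in $(n,n+1)$, the derivatives $e_z'$ are orthogonal Haar functions on $[n,n+1]$. They satisfy $\int(e_z')^2=2^{j+1}$ and $\int f'e_z'=2^{j+1}c_z(f)$. Bessel's inequality gives $\sum_{j\ge1}2^{j+1}\sum_z\|c_z(f)\|^2\le B^2$, which settles the case $\lambda_j=2^j$. In the second case, level $j\ge1$ has $2^{j-1}$ nodes in the interval and contributes at most $4^j2^{j-1}16^{-j}B^2=2^{-j-1}B^2$.
\end{proof}

\subsection{Bound on the Sample Gradients}

\begin{lemma}\label{lem:bounds}
There is $\rho\ge1$, depending only on $L,a,\sigma,T,\Delta t$, with the following properties.
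\begin{enumerate}
\item[(i)] For each $\zeta$, the functions $r,\Phi,\ell$ and their gradients are $\rho$-Lipschitz in $\psi$.
\item[(ii)] We have $\|g\|\le G:=\rho(1+B)$ and $\|m\|\le B\rho^2$. Both $g$ and $m$ are $C$-Lipschitz in $\psi$.
\item[(iii)] There are $\rho$-Lipschitz functions $F_1,\dots,F_{N_0}$ such that $\delta(s,\psi):=\min_l|s-F_l(\psi)|$ satisfies $\E_\zeta\,\delta(\Phi(\psi,\zeta),\psi)^2\le\rho^2$ for all $\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed noise, the states are affine in $\psi$. For two controls, $u_t=\max_i\|X_{i,t}-X'_{i,t}\|$ satisfies $u_0=0$ and
\[
u_{t+1}\le\kappa u_t+\Delta t\,\|\psi-\psi'\|,\qquad \kappa=|1-a\Delta t|+a\Delta t\ge1.
\]
Hence $u_t\le T\Delta t\,\kappa^T\|\psi-\psi'\|$, and the same bound holds for $\|\mu_t-\mu'_t\|$. Composing these affine maps with the costs gives (i). Part (ii) follows because $g$, and then $m$, are built from sums and products of bounded Lipschitz functions.

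For (iii), take $F_1=0$ if $\Phi\in[0,1]$. Otherwise take $F_i(\psi)=\E[\Phi(\psi,\zeta)\mid i]$. The noise cancels in $\mu_t-X_{i,t}$, so $X_{i,T}$ and $\mu_T$ are deterministic vectors plus $\sigma\sum_t\Delta W_t$. The Gaussian Poincar\'e inequality states that a $\kappa'$-Lipschitz function of a standard Gaussian vector has variance at most $\kappa'^2$~\cite[Section~3.7]{blm}. It gives $\operatorname{Var}(\Phi\mid i)\le2L^2\sigma^2T\Delta t$, and we enlarge $\rho$ accordingly.
\end{proof}

\subsection{Main Stability Estimate}

Given $\alpha$ and $K$, let $J\ge0$ be the largest integer with $4^{-J}\ge\max\{\alpha,1/K\}$. Set $\gamma=4^{-J}$ and $\gamma_j=2^j\gamma$. Then
\begin{equation}\label{eq:gamma}
\max\{\alpha,1/K\}\le\gamma\le4(\alpha+1/K),\qquad \gamma\le\gamma_j\le\sqrt\gamma\le1\quad(0\le j\le J).
\end{equation}
The two regularity settings are treated together by putting
\[
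(\lambda_j,\Lambda)=\begin{cases}(4^j,\,1)&\text{under Assumption~\ref{as:smooth}},\\ (2^j,\,J+1)&\text{otherwise.}\end{cases}
\]
In both settings,
\begin{equation}\label{eq:levelsum}
\sum_{j\le J}\gamma_j/\lambda_j\le2\Lambda\gamma.
\end{equation}

The contribution of a sample to node $z$ is $S_z(\psi,\zeta)=e_z(\Phi(\psi,\zeta))\nabla\Phi(\psi,\zeta)$. Let $A_z^0$ and $q^0$ be the averages of $S_z(\psi^0,\cdot)$ and $\nabla\ell(\psi^0,\cdot)$ over $1/\gamma$ independent samples. For $k\ge1$, once $\psi^k$ is determined, draw a fresh sample $\zeta^k$ and set
\begin{equation}\label{eq:rec}
\begin{aligned}
A_z^k&=S_z(\psi^k,\zeta^k)+(1-\gamma_j)\bigl[A_z^{k-1}-S_z(\psi^{k-1},\zeta^k)\bigr]\qquad(z\in\cN_j,\ j\le J),\\
q^k&=\nabla\ell(\psi^k,\zeta^k)+(1-\gamma)\bigl[q^{k-1}-\nabla\ell(\psi^{k-1},\zeta^k)\bigr].
\end{aligned}
\end{equation}
Fine levels forget faster because the loss of a sample crosses their cells sooner. Only finitely many $A_z^k$ are nonzero. With $\nu_z^k=\langle A_z^k,q^k\rangle$, define the surrogate
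\[
h_k=\sum_{j\le J}h_{k,j},\qquad h_{k,j}(\theta)=-\sum_{z\in\cN_j}\nu_z^k\,c_z\bigl(w(\cdot;\theta)\bigr).
\]

\begin{lemma}\label{lem:main}
Let the control follow \eqref{eq:control}, where $\theta^{k+1}$ is any function of the past. Put $C_1=4\rho^2G$. Then, for every realization and every $j\le J$,
\begin{equation}\label{eq:nu}
\sum_{z\in\cN_j}|\nu_z^k|\le C_1^2\quad(k\ge0),\qquad
\sum_{z\in\cN_j}|\nu_z^k-\nu_z^{k-1}|\le4C_1^2\gamma_j\quad(k\ge1).
\end{equation}
Moreover, for every $k\ge0$,
\begin{equation}\label{eq:uniform}
\E\sup_{\theta\in\R^{p'}}\|\nabla h_k(\theta)-m(\psi^k,\theta)\|^2\le CN_0\Lambda\gamma.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: pathwise bounds.} Write $A_z^k=(1-\gamma_j)A_z^{k-1}+I_z^k$, where
\[
I_z^k=S_z(\psi^k,\zeta^k)-S_z(\psi^{k-1},\zeta^k)+\gamma_jS_z(\psi^{k-1},\zeta^k).
\]
Since $\|\psi^k-\psi^{k-1}\|\le G\gamma$, Lemma~\ref{lem:bounds} and \eqref{eq:hats} give
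\begin{equation}\label{eq:incr}
\sum_{z\in\cN_j}\|I_z^k\|\le(2^{j+1}\rho^2+\rho)G\gamma+\rho\gamma_j\le C_1\gamma_j.
\end{equation}
Initially $\sum_{z\in\cN_j}\|A_z^0\|\le\rho$. By induction $\sum_{z\in\cN_j}\|A_z^k\|\le C_1$, and therefore $\sum_{z\in\cN_j}\|A_z^k-A_z^{k-1}\|\le2C_1\gamma_j$. The corresponding increment of $q^k$ has norm at most $C_1\gamma$, so $\|q^k\|\le C_1$ and $\|q^k-q^{k-1}\|\le2C_1\gamma$. These bounds imply \eqref{eq:nu}.

\emph{Step 2: the error at one level.} Let $\varepsilon_z^k=A_z^k-\E_\zeta S_z(\psi^k,\zeta)$, and let $\E_k$ denote expectation given everything drawn before $\zeta^k$. Then
\begin{equation}\label{eq:err}
\varepsilon_z^k=(1-\gamma_j)\varepsilon_z^{k-1}+I_z^k-\E_kI_z^k.
\end{equation}
Because the loss may be unbounded, we measure the error with weights that follow its distribution. Put
\[
H=2\rho G\ge2,\qquad \omega_k(z)=\bigl(H+\delta(z,\psi^k)\bigr)^2,\qquad
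Q_j^k=\sum_{z\in\cN_j}\omega_k(z)\|\varepsilon_z^k\|^2.
\]
Each $F_l(\psi^k)$ moves by at most $H\gamma/2$ per iteration. Hence $\omega_k\le(1+\gamma/2)^2\omega_{k-1}\le e^\gamma\omega_{k-1}$, and so $(1-\gamma_j)\omega_k\le\omega_{k-1}$.

If $I_z^k\ne0$, then $|z-\Phi(\psi^k,\zeta^k)|\le1+\rho G\le H$. For all such $z$,
\[
\omega_k(z)\le\bigl(2H+\delta(\Phi(\psi^k,\zeta^k),\psi^k)\bigr)^2.
\]
By Lemma~\ref{lem:bounds}(iii), the right side has conditional mean at most $9H^2$. The weights $\omega_k$ are determined before $\zeta^k$ is drawn, so the cross term from \eqref{eq:err} has conditional mean zero. Using \eqref{eq:incr}, we obtain
\[
\E_kQ_j^k\le(1-\gamma_j)Q_j^{k-1}+\E_k\sum_{z\in\cN_j}\omega_k(z)\|I_z^k\|^2
\le(1-\gamma_j)Q_j^{k-1}+9H^2C_1^2\gamma_j^2.
\]
The same support argument and the independence of the initial samples give $\E Q_j^0\le9H^2\rho^2\gamma$. Induction, together with the unweighted version of the argument for $q^k$, yields
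\begin{equation}\label{eq:Q}
\E Q_j^k\le9H^2C_1^2\gamma_j,\qquad \E\|q^k-\nabla\ell(\psi^k)\|^2\le C_1^2\gamma.
\end{equation}

\emph{Step 3: uniformity in $\theta$.} Fix $\theta$ and let $f=\nabla_\theta w(\cdot;\theta)$. With $\Phi=\Phi(\psi^k,\zeta)$, formula \eqref{eq:m} gives
\begin{align*}
m(\psi^k,\theta)-\nabla h_k(\theta)
={}&\sum_{j\le J}\sum_{z\in\cN_j}c_z(f)\langle\varepsilon_z^k,q^k\rangle
+\E_\zeta\bigl[(\Pi_Jf-f)(\Phi)\,\langle\nabla\Phi,q^k\rangle\bigr]\\
&+\E_\zeta\bigl[f(\Phi)\,\langle\nabla\Phi,q^k-\nabla\ell(\hat\psi^k(\theta))\rangle\bigr].
\end{align*}
The second term has norm at most $B\rho C_1\sqrt\gamma$ by Lemma~\ref{lem:interp}. The third has norm at most $B\rho(\|q^k-\nabla\ell(\psi^k)\|+\rho G\alpha)$. By the Cauchy--Schwarz inequality, the squared norm of the first is at most
\[
C_1^2\Bigl(\sum_{j\le J}\lambda_j\sum_{z\in\cN_j}\frac{\|c_z(f)\|^2}{\omega_k(z)}\Bigr)\Bigl(\sum_{j\le J}\frac{Q_j^k}{\lambda_j}\Bigr).
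\]
For $z\in[n,n+1)$ we have $\omega_k(z)\ge(1+\delta(n,\psi^k))^2$. By \eqref{eq:coef}, the first bracket is therefore at most
\[
2B^2\sum_{l\le N_0}\sum_{n\in\mathbb Z}\bigl(1+|n-F_l(\psi^k)|\bigr)^{-2}\le8B^2N_0.
\]
None of the three resulting bounds depends on $\theta$. We take the supremum and then the expectation, and apply \eqref{eq:Q}, \eqref{eq:levelsum} and $\alpha\le\gamma$ to obtain \eqref{eq:uniform}.
\end{proof}

Since the supremum is inside the expectation, Lemma~\ref{lem:main} applies to a parameter obtained by optimizing $h_k$ itself.

\section{Convergence Analysis}

We first show that stationary points of the surrogates can be followed cheaply. We then treat the training loss and the meta loss in turn.

\subsection{Preliminary Lemma}

Algorithm~\ref{alg} uses the parameters
\[
M=BC_1^2,\qquad \eta=\sqrt{\gamma/\Lambda},\qquad \tau=18M\sqrt{\Lambda\gamma},
\]
and refresh periods $\pi_j$, equal to $3^j$ under Assumption~\ref{as:smooth} and to $1$ otherwise. We call one execution of the body of the inner loop a \emph{test}, and a change of $\theta$ a \emph{meta step}.

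\begin{algorithm}[ht]
\caption{NDDV with a multilevel meta update}\label{alg}
\begin{algorithmic}[1]
\State Choose $\psi^0,\theta^0$ and set $n\gets0$.
\For{$k=0,\dots,K-1$}
\State Form $A^k,q^k$ from the initial samples if $k=0$, and by \eqref{eq:rec} otherwise. Set $\theta\gets\theta^k$.
\Repeat
\State For each $j\le J$ such that $\pi_j$ divides $n$, set $D_j\gets\nabla h_{k,j}(\theta)$.
\State Set $D\gets\sum_{j\le J}D_j$ and $n\gets n+1$.
\State If $\|D\|>\tau$, set $\theta\gets\theta-\eta D/\|D\|$.
\Until{$\|D\|\le\tau$}
\State Set $\theta^{k+1}\gets\theta$ and compute $\psi^{k+1}$ by \eqref{eq:control}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inner}
For every realization, Algorithm~\ref{alg} makes at most $12\Lambda K$ meta steps in total, and $\|\nabla h_k(\theta^{k+1})\|\le34M\sqrt{\Lambda\gamma}$ for all $k<K$.
\end{lemma}

\begin{proof}
By \eqref{eq:coef}, \eqref{eq:levelsum} and \eqref{eq:nu}, the following bounds hold for all $\theta$:
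\begin{equation}\label{eq:h}
|h_k|\le2M,\qquad |h_k-h_{k-1}|\le8M\Lambda\gamma,\qquad \|\nabla^2h_k\|\le2M\Lambda.
\end{equation}
The last one uses $\|c_z(\nabla_\theta^2w)\|\le B4^{-j}$ under Assumption~\ref{as:smooth}, and $\|c_z(\nabla_\theta^2w)\|\le2B$ otherwise.

We claim that, whenever $D$ is computed,
\begin{equation}\label{eq:stale}
\|D-\nabla h_k(\theta)\|\le16M\sqrt\gamma.
\end{equation}
If all $\pi_j=1$, the left side is zero, so suppose that Assumption~\ref{as:smooth} holds. Between consecutive computations of $D$, either $\theta$ moves by $\sqrt\gamma$ or $k$ increases by one. The vector $\nabla h_{k,j}(\theta)$ changes by at most $M4^{-j}\sqrt\gamma$ in the first case, and by at most $4M4^{-j}\gamma_j\le4M4^{-j}\sqrt\gamma$ in the second. Since $D_j$ is fewer than $3^j$ tests old, the total error is at most $4M\sqrt\gamma\sum_j(3/4)^j$. This proves \eqref{eq:stale}, and the gradient bound follows from the stopping rule.

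By \eqref{eq:h} and \eqref{eq:stale}, each meta step lowers $h_k$ by at least
\[
\eta\bigl(\tau-16M\sqrt\gamma\bigr)-M\Lambda\eta^2\ge M\gamma.
\]
As $h_k$ is bounded, every inner loop terminates. The total decrease is
\begin{align*}
\sum_{k<K}\bigl[h_k(\theta^k)-h_k(\theta^{k+1})\bigr]
&=h_0(\theta^0)-h_{K-1}(\theta^K)+\sum_{k=1}^{K-1}(h_k-h_{k-1})(\theta^k)\\
&\le4M+8M\Lambda\gamma K.
\end{align*}
The number of meta steps is thus at most $4/\gamma+8\Lambda K\le12\Lambda K$.
\end{proof}

\subsection{Convergence of the Training Loss}

Before analyzing the new update, we record what holds for the update of~\cite{source},
\begin{equation}\label{eq:sgd}
\theta^{k+1}=\theta^k-\beta\bigl[\nabla_\theta\,\ell(\hat\psi^k(\theta^k))+\xi^k\bigr],
\end{equation}
where $\xi^k$ has conditional mean zero and conditional second moment at most $\varsigma^2$. The argument is the standard one of~\cite{ghadimi}. A training rate of the same order is stated for a related method in~\cite{cmwnet}.

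\begin{theorem}\label{thm:train}
Suppose that $\cL\ge0$ and $\E_\zeta|\Phi(\psi,\zeta)|\le L(1+\cL(\psi,\theta))$ for all $\psi,\theta$. Run \eqref{eq:sgd} and \eqref{eq:control} with $\alpha=K^{-1/2}$ and $0\le\beta\le K^{-1/2}$. Then, with $C$ depending also on $\varsigma$,
\[
\frac1K\sum_{k<K}\E\|\nabla_\psi\cL(\psi^k,\theta^{k+1})\|^2\le\frac{C(1+\cL(\psi^0,\theta^0))}{\sqrt K},
\qquad
\max_{k\le K}\|\nabla_\theta\,\ell(\hat\psi^k(\theta^k))\|^2\le\frac{B^2\rho^4}{K}.
\]
\end{theorem}

For nonnegative costs and weights, the hypothesis holds with a suitable $L$ if $\Phi$ is bounded or if $w$ is bounded away from zero.

\begin{proof}
The second bound follows from \eqref{eq:m} and Lemma~\ref{lem:bounds}(ii). For the first, let $y_k=1+\E\cL(\psi^k,\theta^k)$. By \eqref{eq:loss}, the gradient and Hessian of $\cL(\psi^k,\cdot)$ are everywhere bounded by $BL(1+\cL(\psi^k,\theta^k))$. The increment $\theta^{k+1}-\theta^k$ has conditional mean of norm at most $\alpha\beta B\rho^2\le C/K$ and conditional second moment at most $C/K$. Taylor's formula gives $1+\E\cL(\psi^k,\theta^{k+1})\le(1+C/K)y_k$. Since $g$ is unbiased, bounded and Lipschitz in $\psi$,
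\[
y_{k+1}\le(1+C/K)y_k-\alpha\,\E\|\nabla_\psi\cL(\psi^k,\theta^{k+1})\|^2+C\alpha^2.
\]
The last term can be absorbed into the first because $y_k\ge1$. Hence $y_k\le e^Cy_0$ for $k\le K$, and summation gives $\alpha\sum_{k<K}\E\|\nabla_\psi\cL(\psi^k,\theta^{k+1})\|^2\le(1+Ce^C)y_0$.
\end{proof}

The second bound improves \eqref{eq:old}, but only through the factor $\alpha^2$. The next theorem does not rely on that factor.

\subsection{Convergence of the Meta Loss}

\begin{theorem}\label{thm:meta}
Let Assumptions~\ref{as:cost} and~\ref{as:weight} hold, and let $0<\alpha\le1$ and $K\ge1$. Algorithm~\ref{alg} uses at most $4K$ passes, and for every $1\le k\le K$,
\begin{equation}\label{eq:general}
\E\|m(\psi^k,\theta^k)\|^2\le CN_0(1+\log K)\Bigl(\alpha+\frac1K\Bigr).
\end{equation}
If Assumption~\ref{as:smooth} also holds, then for every $1\le k\le K$,
\begin{equation}\label{eq:sharp}
\frac1{\alpha^2}\,\E\|\nabla_\theta\,\ell(\hat\psi^k(\theta^k))\|^2=\E\|m(\psi^k,\theta^k)\|^2\le C\Bigl(\alpha+\frac1K\Bigr).
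\end{equation}
In that case the run uses at most $82K$ evaluations of $\nabla_\theta w$, $K$ evaluations of $w$, and $O((p+p')K\log(2K))$ further arithmetic operations.
\end{theorem}

\begin{proof}
Initialization takes $1/\gamma\le K$ passes. Each iteration takes at most two for \eqref{eq:rec} and one for \eqref{eq:control}. By Lemmas~\ref{lem:bounds}(ii) and~\ref{lem:inner}, for $k<K$,
\begin{align*}
\|m(\psi^{k+1},\theta^{k+1})\|
&\le C\alpha+\|m(\psi^k,\theta^{k+1})\|\\
&\le C\alpha+34M\sqrt{\Lambda\gamma}+\sup_\theta\|\nabla h_k(\theta)-m(\psi^k,\theta)\|.
\end{align*}
Lemma~\ref{lem:main} now gives $\E\|m(\psi^{k+1},\theta^{k+1})\|^2\le CN_0\Lambda\gamma$. Together with \eqref{eq:gamma} and $J\le\log_4K$, this proves \eqref{eq:general}. Under Assumption~\ref{as:smooth} we have $N_0=\Lambda=1$, which proves \eqref{eq:sharp}.

It remains to count the work under Assumption~\ref{as:smooth}. Only nodes in $[0,1]$ are used, so refreshing $D_j$ takes at most $2^j+1\le2^{j+1}$ evaluations of $\nabla_\theta w$. There are at most $13K$ tests. The number of evaluations is therefore at most
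\[
\sum_{j\le J}2^{j+1}\bigl(1+13K\,3^{-j}\bigr)\le2^{J+2}+78K\le82K.
\]
The same sum bounds the number of inner products $\nu_z^k$ that are needed. Store the common decay factor of each level in \eqref{eq:rec} as a separate scalar. An iteration then modifies at most four vectors per level, and a test adds $J+1$ vectors. This gives the arithmetic bound.
\end{proof}

With $\alpha$ of order $1/K$, as in~\cite{mwnet}, bound \eqref{eq:sharp} gives $\E\|m\|^2\le\epsilon$ from $O(1/\epsilon)$ passes. The corresponding counts for stochastic gradient descent and for general variance reduction are $O(\epsilon^{-2})$ and $O(\epsilon^{-3/2})$. The price is the storage of at most $\sqrt K+1$ vectors $A_z$.

The horizon need not be known. Since $C$ does not depend on the starting point, one can run the algorithm successively with $K=1,2,4,\dots$ and $\alpha=1/K$. Under Assumption~\ref{as:smooth}, the $k$th iterate overall then satisfies $\E\|m\|^2\le C/k$ after $O(k)$ passes. The resulting steps satisfy the usual conditions $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

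\section{Convergence Verification}

We verify the sharpness of the results on two explicit families of instances. The verification is analytical, and no numerical experiments are reported.

\subsection{Setup}

Take $T=1$, a shared control $\psi=(u,v)\in\R^2$ with $P_{i,t}=I$, and costs that depend only on the control. Let $\theta\in\R$ and
\[
\ell(\psi,\zeta)=1+\sin v,\qquad w(s;\theta)=\tfrac12+\tfrac14(\cos\theta+s\sin\theta)\quad(0\le s\le1),
\]
with $w$ cut off smoothly outside a neighborhood of $[0,1]$. On $[0,1]$ we have $0\le w\le1$. This weight arises under either convention for $\cV$. All instances below satisfy Assumptions~\ref{as:cost}--\ref{as:smooth} with absolute constants.

\subsection{Results}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $0<\alpha\le1$, $K\ge1$ and $b\ge1$. Consider any randomized method that updates the control by \eqref{eq:control}, chooses the $\theta^k$ arbitrarily, and accesses the costs through at most $bK$ passes in total. The passes not used in \eqref{eq:control} may be made at controls and samples of its choice. Then, on some instance of the above form and from $\psi^0=(\pi/4,0)$,
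\[
\frac1K\sum_{k=1}^K\E\|m(\psi^k,\theta^k)\|^2\ge\frac cb\Bigl(\alpha+\frac1K\Bigr).
\]
\end{theorem}

\begin{proof}
Let $n_*=\min\{K,6/\alpha\}$ and $N=\lceil36bn_*\rceil$. Draw independent uniform signs $\chi_{i,n}$ for $i\le N$ and $n\in\mathbb Z$, and set
\[
r=-u-\cos v,\qquad \Phi_i=\tfrac12+\tfrac18\sin v+\tfrac18\chi_{i,\lfloor u/\pi\rfloor}\sin^4u.
\]
Call $[n\pi,(n+1)\pi)$ a \emph{cell} and $(n\pi+\frac\pi4,n\pi+\frac{3\pi}4]$ its \emph{core}. A pass reveals at most one sign. Let $\mathcal T$ record the method's randomness and all its queries, together with the sign attached to each query. Then $\mathcal T$ determines all iterates. Given $\mathcal T$, the unrevealed signs are independent and uniform.

\emph{The trajectory.} We have
\[
g=\bigl(-1+\tfrac w2\chi_{i,\lfloor u/\pi\rfloor}\sin^3u\cos u,\ \ \sin v+\tfrac w8\cos v\bigr).
\]
Thus $u^{k+1}-u^k\in[\frac34\alpha,\frac54\alpha]$. The map $v\mapsto v-\alpha\sin v$ is odd and nondecreasing, and $\sin\frac12>\frac18$. By induction, $v^k$ and the second coordinate $\hat v^k$ of the look-ahead control both lie in $[-\frac12,\frac12]$.

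Among $u^1,\dots,u^K$, a cell contains at most $n_*$ points. A fully traversed core contains at least $\lfloor1/\alpha\rfloor\ge1/(2\alpha)$ points, and a gap between cores contains at most $4/\alpha$. Every visited gap follows a fully traversed core, so at least $K/9$ points lie in cores. At most $2bK/N$ cells have more than $N/2$ revealed signs, and these cells contain at most $2bKn_*/N\le K/18$ points. Hence at least $K/18$ indices $k$ are \emph{good}, meaning that $u^k$ lies in the core of a cell with at least $N/2$ unrevealed signs. The set of good indices is determined by $\mathcal T$.

\emph{The meta gradient.} Let $\bar\Phi=N^{-1}\sum_i\Phi_i(\psi^k)$ and $\theta=\theta^k$. By \eqref{eq:m},
\[
|m(\psi^k,\theta)|=\frac{\cos v^k\cos\hat v^k}{32}\,|\sin\theta-\bar\Phi\cos\theta|\ge\frac1{64}|\sin\theta-\bar\Phi\cos\theta|.
\]
At a good index, $\sin^4u^k\ge\frac14$. Given $\mathcal T$, the variable $\bar\Phi$ then has a mean $\bar s\in[0,1]$ and a variance $V\in[1/(2048N),1]$. It follows that
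\[
\E\bigl[(\sin\theta-\bar\Phi\cos\theta)^2\mid\mathcal T\bigr]=(\sin\theta-\bar s\cos\theta)^2+V\cos^2\theta\ge V/3,
\]
because $1\le2(\sin\theta-\bar s\cos\theta)^2+3\cos^2\theta$.

Summing over the good indices shows that the left side of the claim, averaged over the signs, is at least an absolute constant times $1/N$. Some choice of signs attains at least this average. Finally, $N\le37bn_*$ and $1/n_*\ge(\alpha+1/K)/7$.
\end{proof}

Theorems~\ref{thm:meta} and~\ref{thm:lower} determine the worst-case rate under Assumptions~\ref{as:cost}--\ref{as:smooth}, uniformly in $N$, for both the largest and the average error over the iterates. In the hard instance the training loss falls by order $\alpha K$, which the assumptions allow.

One might hope to combine Theorem~\ref{thm:meta} with the training bound of Theorem~\ref{thm:train}. One-step look-ahead is known to be biased relative to the exact bilevel problem~\cite{das,zhou}. The next example shows that its own two stationarity conditions can be incompatible.

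\begin{proposition}\label{prop:joint}
There are an instance with $N=2$ and bounded nonnegative costs, and a constant $c>0$, such that $\|\nabla_\psi\cL(\psi,\theta)\|^2+\|m(\psi,\theta)\|^2\ge c$ for all $\psi$, $\theta$ and $\alpha\in(0,1]$.
\end{proposition}

\begin{proof}
Put $\varphi=u+v$ and $\bar\Phi=\frac12+\frac1{100}\cos\varphi$, and let
\[
\Phi_{1,2}=\bar\Phi\pm\Bigl(\tfrac5{16}+\tfrac1{50}\sin\varphi-\bar\Phi^2\Bigr)^{1/2},\qquad
r=1-\tfrac12\bar\Phi+\tfrac1{400}\cos v.
\]
The radicand lies in $[0.03,0.1]$, so $\Phi_1$ and $\Phi_2$ are smooth with values in $[0,1]$. Their mean is $\bar\Phi$, and their mean square is $\frac5{16}+\frac1{50}\sin\varphi$. By \eqref{eq:loss}, up to a function of $\theta$ alone,
\[
\cL=\tfrac1{400}\bigl[\cos(\varphi-\theta)+\cos v\bigr].
\]
If $\nabla_\psi\cL=0$, then $\sin(\varphi-\theta)=\sin v=0$ and $\hat\psi=\psi$. At such a point, $|m|=\frac1{400}|\cos(\varphi-\theta)\cos v|=\frac1{400}$. Use the right side of \eqref{eq:m} to define $m$ at $\alpha=0$ as well. The sum in the statement is then positive and continuous for $\alpha\in[0,1]$, and it is periodic in $u$, $v$ and $\theta$. By compactness it has a positive minimum.
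\end{proof}

On this instance, the unnormalized meta gradient has order $\alpha$ wherever the training gradient is small. The second bound of Theorem~\ref{thm:train} therefore has the correct order for its step size. If a stationary control is wanted after running Algorithm~\ref{alg}, one can freeze $\theta$ and apply Theorem~\ref{thm:train} with $\beta=0$.

\section{Conclusion}

For bounded terminal costs and smooth weights, the optimal expected squared normalized meta gradient of NDDV after $O(K)$ passes has order $\alpha+1/K$. A multilevel histogram of sample gradients attains this order at every iterate, without convexity and with nearly linear work. The proof uses the dynamics only through Lemma~\ref{lem:bounds}, so it also applies to other loss-based reweighting schemes that satisfy those bounds.

The results concern the one-step look-ahead meta loss, and the optimal rate is obtained with a modified meta update. We have not shown that the factors $N$ and $\log K$ in \eqref{eq:general} are necessary. It also remains open whether the scalar input of the weighting function permits a similar gain for the exact bilevel objective.

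\end{document}
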